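# Fundamental limits of model-agnostic noise reduction for time series data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much observational noise can be removed from a stationary vector time series when neither the signal nor the denoiser has to be linear. For Gaussian noise with arbitrary covariance eigenvalues and uniformly random orientation, we give an explicit function $\Psi$ such that the optimal mean squared error, in the worst case over signals of entropy rate at most $h$, lies between $\Psi(h)$ and $8\Psi(h)$. This holds in every dimension, and we find the exact constant for nearly singular noise. For singular noise we characterize perfect denoising by the vanishing of a conditional entropy rate. One noise-free direction in general position suffices to remove independent noise of any size and distribution from any finite-entropy signal, even if the signal spans the whole space. A corresponding threshold holds for every stationary signal. The optimal errors are attained by a convex regression that uses no model of the dynamics. For deterministic signals in generic singular noise, it needs no knowledge of the noise either.

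## 1 Introduction

Measurement noise in a multivariate time series is seldom equally strong in all directions. Sensors share disturbances, and errors in related indicators move together. A denoiser can use the quiet directions to learn about the noisy ones, and one would like to know how far this can go.

Wouters and Diks (2026) answer this question for linear projections. Their signal lies in a $d$-dimensional subspace $\mathcal M\subset\mathbb R^n$, and their noise lies in a $d_\varepsilon$-dimensional subspace $\mathcal M_\varepsilon$. They find the best projection onto $\mathcal M$ and show that it removes all noise when the two spaces meet only at the origin. In general position this means $d+d_\varepsilon\le n$.

The dynamics are unrestricted in that theory, but the geometry is linear. A signal on a curved attractor, or one driven nonlinearly by a single shock, can span all of $\mathbb R^n$. The projection is then the identity and removes nothing.

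This paper describes what the structure of the noise is worth when all denoisers are allowed. The linear dimension of the signal plays no essential role. What matters is the rate at which the signal produces information.

**Our contributions.** First, Theorem 1 determines the worst-case optimal error within a factor of 8, for every dimension, entropy rate and spectrum of the noise covariance. The proof rests on a new inequality, obtained by tilting a quiet direction slightly towards a noisy one.

Second, Theorem 2 gives a necessary and sufficient condition for noise in a given subspace to be removable exactly. Theorem 3 shows that, in general position, the count $d+d_\varepsilon\le n$ is replaced by $q+d_\varepsilon<n$. The integer $q\le d$ is zero for every finite-entropy signal, and it is at most the number of shocks in a nonlinear autoregression.

Third, Theorems 4 and 5 show that these limits can be reached from one observed series.

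**Related literature.** Linear recovery of dynamic factors from white noise is studied by Lam, Yao and Bathia (2011), Gao and Tsay (2022) and Diks and Wouters (2023). For linear systems, the benefit of having more observed series than shocks is well understood (Anderson and Deistler, 2008).

For nonlinear signals, Furstenberg (1967) proved that zero-entropy signals can be filtered perfectly from i.i.d. noise. The sufficiency part of Theorem 2 is a conditional version of his argument, combined with relative disjointness (see Glasner, Thouvenot and Weiss, 2000). For chaotic signals, Lalley (1999) and Lalley and Nobel (2006) obtained consistent denoising under small bounded noise. They also showed that it is impossible for hyperbolic systems under full-rank Gaussian noise. Our results allow positive entropy and arbitrarily large noise.

Delay embedding theorems recover a state from a generic nonlinear observable (Takens, 1981), or from such an observable and a known forcing (Stark et al., 2003). Linear perturbations of the observable do not suffice for them (Barański, Gutman and Śpiewak, 2020). Our noise-free observables are linear, and we do not obtain an embedding.

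We use the relation between information and estimation error of Guo, Shamai and Verdú (2005). Wu and Verdú (2011) connect that error to information dimension, and Geiger and Koch (2019) study the dimension of processes. Our lower bound uses the soft-covering method (Han and Verdú, 1993); see Merhav, Guo and Shamai (2010) for the estimation error of random codes. The estimator combines Stein's (1981) unbiased risk estimate with prediction from neighboring observations (Weissman et al., 2005; Batson and Royer, 2019).

## 2 Methodology

We consider
$$y_t=x_t+\varepsilon_t\in\mathbb R^n,\qquad t\in\mathbb Z .$$
The signal is strictly stationary with $\mathrm E\|x_0\|^2<\infty$. The noise is i.i.d. and independent of the signal, with mean zero and covariance $\Sigma_\varepsilon$. The noise space $\mathcal M_\varepsilon$ is the range of $\Sigma_\varepsilon$, and $d_\varepsilon$ is its dimension.

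We write $x$ for the whole sequence, $x_1^T$ for $(x_1,\dots,x_T)$, and $x_{\ne0}$ for the sequence without $x_0$. For a matrix $L$, we write $Lx$ for $(Lx_t)_{t\in\mathbb Z}$. Logarithms are natural, and identities between random variables hold almost surely.

Let $[v]_\delta$ be $v$ rounded down to the grid of mesh $\delta\in\{1,\frac12,\frac14,\dots\}$. With $H$ denoting Shannon entropy, define
$$h_\delta(x\mid Lx)=\lim_{T\to\infty}\frac1T H([x_1^T]_\delta\mid Lx),$$
$$h(x\mid Lx)=\sup_\delta h_\delta(x\mid Lx),\qquad \dim(x\mid Lx)=\liminf_{\delta\to0}\frac{h_\delta(x\mid Lx)}{\log(1/\delta)} .$$
The first limit exists by subadditivity and is finite by the moment assumption.

For $L=0$ we obtain the Kolmogorov–Sinai entropy rate $h(x)$. It is finite for finite-state processes, for stationary orbits of Lipschitz maps of compact subsets of Euclidean space, and for measurable functions of either. All errors and entropies below are Borel functions of the matrices involved, being countable iterated limits of continuous functions.

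If the noise is Gaussian with $\Sigma_\varepsilon\succeq sI_n$, then the mutual information satisfies
$$I(x_1^T;y_1^T\mid Lx)\le H([x_1^T]_\delta\mid Lx)+\frac{Tn\delta^2}{2s}. \tag{2.1}$$
To see this, reveal $[x_1^T]_\delta$ first. The rounding error has energy at most $Tn\delta^2$, and a Gaussian channel carries at most its input energy divided by $2s$.

### 2.1 MSE-optimal denoising

Let the noise be Gaussian with covariance $O\Lambda O^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\ge\dots\ge\lambda_n$. The orthogonal matrix $O$ is drawn from Haar measure after the law of the signal has been fixed. This expresses that the directions of the noise are unrelated to the dynamics.

For given $O$, the optimal denoiser is $\mathrm E[x_0\mid y]$. Its average error and the average information rate are
$$R(x)=\mathrm E_O\,\mathrm E\|x_0-\mathrm E[x_0\mid y]\|^2,\qquad \bar I(x)=\liminf_{T\to\infty}\frac1T\,\mathrm E_O\,I(x_1^T;y_1^T).$$
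If $\lambda_n>0$, then (2.1) gives $\bar I(x)\le h(x)$.

For an i.i.d. $\mathcal N(0,aI_n)$ signal these two quantities equal
$$M(a)=\sum_{i=1}^n\frac{a\lambda_i}{a+\lambda_i},\qquad G(a)=\frac12\sum_{i=1}^n\log\Big(1+\frac a{\lambda_i}\Big).$$
Taking the supremum over finite families of weights $w_j$ and variances $a_j>0$, define
$$\Psi(h)=\sup\Big\{\sum_jw_jM(a_j):\ w_j\ge0,\ \sum_jw_j\le1,\ \sum_jw_jG(a_j)\le h\Big\}.$$
This function is nondecreasing and concave, with $\Psi(0)=0$. The following is our main result.

**Theorem 1.** *Let $\lambda_n>0$, and let $R^*(h)=\sup\{R(x):h(x)\le h\}$.*

*(i) Every stationary signal satisfies $R(x)\le2\Psi(4\bar I(x))\le8\Psi(\bar I(x))$.*

*(ii) For every $h>0$,*
$$\Psi(h)\le R^*(h)\le8\Psi(h).$$
*The lower bound already holds over ergodic signals.*

*(iii) Fix $n$, $h>0$, $1\le k<n$ and $\lambda_1,\dots,\lambda_{n-k}$. If the other $k$ eigenvalues equal $\sigma^2$, then as $\sigma\to0$,*
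$$R^*(h)\sim\Psi(h)\sim\frac{h\,(\lambda_1+\dots+\lambda_{n-k})}{k\log(1/\sigma)} .$$

The idea of the upper bound is as follows. Tilt a quiet direction by a small angle $\theta$ towards a direction with noise variance $\lambda_l$. The tilted direction inherits a fraction $\sin^2\theta$ of both the noise and the denoising error. It is also just as typical as the original direction. A given relative error at noise level $\lambda_l$ therefore persists at every smaller level, and each of these levels costs information.

To make this precise, allow $\lambda_n=0$. Fix $\kappa>1$ and put
$$c=(1-1/\kappa)^2,\qquad \Lambda(s)=\operatorname{diag}\big(\max(\kappa\lambda_j,s)\big)_{j\le n}.$$
Let $\mathcal E(\Sigma)=\mathrm E[ee^\top]$, where $e=x_0-\mathrm E[x_0\mid y]$ and the noise is Gaussian with covariance $\Sigma$. With $e_1,\dots,e_n$ the standard basis, define
$$m_l=\mathrm E_O\,(Oe_l)^\top\mathcal E(O\Lambda O^\top)(Oe_l).$$
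Define $m_l(s)$ in the same way with $\Lambda(s)$ in place of $\Lambda$.

**Lemma 1.** *If $s>0$ and $\kappa\lambda_i\le s\le\lambda_l/c$, then*
$$m_i(s)\ge cs\,\frac{m_l}{\lambda_l}. \tag{2.2}$$
*Moreover, if $y$ has noise covariance $O\Lambda(s_0)O^\top$ with $s_0>0$, then for every $T$,*
$$\frac12\sum_{i=1}^n\int_{\max(\kappa\lambda_i,s_0)}^\infty\frac{m_i(s)}{s^2}\,ds\le\frac1T\,\mathrm E_O\,I(x_1^T;y_1^T). \tag{2.3}$$
*Both statements remain true if errors and information are also conditioned on $Lx$, for a fixed matrix $L$. They also hold if $x_t$ is a matrix with $n$ rows whose columns receive independent noise.*

*Proof.* Adding independent noise cannot help a denoiser, so $\Sigma'\succeq\Sigma$ implies $\mathcal E(\Sigma')\succeq\mathcal E(\Sigma)$.

Suppose first that $\lambda_l\le\lambda_i$. Then entries $i$ and $l$ of $\Lambda(s)$ both equal $s$. By symmetry $m_i(s)=m_l(s)\ge m_l$, which gives (2.2).

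Now suppose that $\lambda_l>\lambda_i$. Choose $\theta$ with $\sin^2\theta=cs/\lambda_l$. Let $Q$ be the rotation of the $(i,l)$-plane with $Qe_i=e_i\cos\theta+e_l\sin\theta$. We claim that $\Lambda(s)\succeq Q^\top\Lambda Q$.

Only the $(i,l)$-plane needs checking. There,
$$Q^\top\Lambda Q=\lambda_iI_2+(\lambda_l-\lambda_i)vv^\top,\qquad v=(\sin\theta,\cos\theta)^\top,$$
while $\Lambda(s)\succeq\operatorname{diag}(s,\kappa\lambda_l)$. The claim follows from
$$(\lambda_l-\lambda_i)\Big(\frac{\sin^2\theta}{s-\lambda_i}+\frac{\cos^2\theta}{\kappa\lambda_l-\lambda_i}\Big)\le\frac{c}{1-1/\kappa}+\frac1\kappa=1 .$$
Since $OQ$ is also Haar distributed,
$$\begin{aligned}m_i(s)&=\mathrm E_O\,(OQe_i)^\top\mathcal E\big(OQ\Lambda(s)Q^\top O^\top\big)(OQe_i)\\&\ge\mathrm E_O\,(OQe_i)^\top\mathcal E(O\Lambda O^\top)(OQe_i)=m_i\cos^2\theta+m_l\sin^2\theta .\end{aligned}$$
The cross term vanishes because changing the sign of a column of $O$ preserves $O\Lambda O^\top$. This proves (2.2).

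For (2.3), we use the following identity (Guo, Shamai and Verdú, 2005; Palomar and Verdú, 2006). For a square-integrable input observed in independent Gaussian noise components, the derivative of the mutual information with respect to the precision of a component is half the minimum mean squared error of that component.

In direction $Oe_i$ the precision is $1/\max(\kappa\lambda_i,s)$, with derivative $-s^{-2}1\{s>\kappa\lambda_i\}$. The error at each time given $y_1^T$ is at least the error given all of $y$. Integrating over $s\ge s_0$ and averaging over $O$ gives (2.3).

Each step is unchanged by conditioning on $Lx$ or by summing over columns. ∎

*Proof of Theorem 1.* (i) Observing $y_0$ alone shows that $m_l\le\lambda_l$. Put
$$\rho_0=0,\qquad\rho_l=\max_{j\le l}\frac{m_j}{\lambda_j},\qquad \nu_l=\rho_l-\rho_{l-1}.$$
Then $\nu_l\ge0$ and $\sum_l\nu_l\le1$. With $S_j=\sum_{i\ge j}\lambda_i$,
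$$R(x)=\sum_lm_l\le\sum_l\lambda_l\rho_l=\sum_j\nu_jS_j. \tag{2.4}$$

For $s\ge\kappa\lambda_i$, maximizing (2.2) over the admissible $l$ gives
$$m_i(s)\ge cs\sum_j\nu_j1\{s\le\lambda_j/c\}.$$
Insert this in (2.3) with $s_0=\kappa\lambda_n$. Since $\Lambda(s_0)=\kappa\Lambda\succeq\Lambda$, we obtain
$$\frac c2\sum_j\nu_j\sum_i\log_+\frac{\lambda_j}{c\kappa\lambda_i}\le\bar I(x), \tag{2.5}$$
where $\log_+=\max(\log,0)$. Take $\kappa=2$, so that $c=1/4$, and let $D_j=\sum_{i\ge j}\log(2\lambda_j/\lambda_i)$. Then
$$\sum_j\nu_jD_j\le8\bar I(x). \tag{2.6}$$

It remains to compare $(D_j,S_j)$ with the Gaussian curve. Term by term,
$$2M(\lambda_j)\ge S_j+(j-1)\lambda_j,\qquad 2G(\lambda_j)\le D_j+(j-1)\log2,\qquad \lambda_jD_j\ge S_j\log2 .$$
Hence $\gamma_j=D_j/(D_j+(j-1)\log2)\le1$ satisfies
$$\gamma_jM(\lambda_j)\ge S_j/2,\qquad\gamma_jG(\lambda_j)\le D_j/2 .$$
Use $w_j=\nu_j\gamma_j$ and $a_j=\lambda_j$ in the definition of $\Psi$. By (2.4) and (2.6), $\Psi(4\bar I(x))\ge R(x)/2$. Concavity gives the second inequality in (i).

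(ii) The upper bound follows from (i). The lower bound is proved in Appendix A.

(iii) For fixed $\kappa$, inequality (2.5) gives
$$ck\,\big(\log(1/\sigma)-O(1)\big)\,\rho_{n-k}\le h,$$
uniformly in the signal. Also $R(x)\le\rho_{n-k}(\lambda_1+\dots+\lambda_{n-k})+k\sigma^2$. Letting $\sigma\to0$ and then $\kappa\to\infty$ gives the upper bound.

For fixed $a$ we have $G(a)=k\log(1/\sigma)+O(1)$, so $\Psi(h)\ge hM(a)/G(a)$ for small $\sigma$. Letting $\sigma\to0$ and then $a\to\infty$ gives the lower bound. ∎

Equations (2.4) and (2.6) also give a bound that is easy to evaluate:
$$R(x)\le8\,\bar I(x)\max_j\frac{S_j}{D_j}. \tag{2.7}$$

The average over orientations cannot be dropped. A signal confined to the noisiest direction can have error arbitrarily close to $\lambda_1(1-e^{-2h})$ or larger, whatever the other eigenvalues are. This is the lower bound in (ii) for $n=1$.

### 2.2 Perfect denoising

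Theorem 1(iii) suggests that singular noise can be removed completely. We now show this without assuming Gaussian noise or finite entropy.

Fix a subspace $\mathcal M_\varepsilon$, a matrix $L$ with kernel $\mathcal M_\varepsilon$, and the orthogonal projection $\Pi$ onto $\mathcal M_\varepsilon$. The series $Ly=Lx$ is observed without error.

**Theorem 2.** *The following are equivalent.*

*(a) $h(x\mid Lx)=0$.*

*(b) For every noise with values in $\mathcal M_\varepsilon$, the signal $x_0$ is a function of $(y_{\ne0},Ly_0)$.*

*(c) For Gaussian noise with covariance $\tau^2\Pi$ and every $\tau>0$, the signal $x_0$ is a function of $y$.*

*If $h(x\mid Lx)=\infty$, then $x_0$ is not a function of $y$ for any Gaussian noise with support $\mathcal M_\varepsilon$, however small.*

*Proof.* Assume (a). Let $b_t\in\{0,1\}$ be independent fair coins, independent of $(x,\varepsilon)$. Set $o_t=(Ly_t,b_t,b_ty_t)$. Let $(x',\varepsilon')$ be a conditionally independent copy of $(x,\varepsilon)$ given $o$. All these processes are jointly stationary, and
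$$Lx'=Lx,\qquad b_t(x_t-x'_t)=b_t(\varepsilon'_t-\varepsilon_t).$$

Put $z_t=([x_t]_\delta,[x_t']_\delta)$ and $\eta_t=(\varepsilon_t,b_t)$. The $\eta_t$ are i.i.d. and independent of $Lx$. Therefore
$$T\,I(z_0;\eta_0)\le I(z_1^T;\eta_1^T)\le I(z_1^T;\eta_1^T\mid Lx)\le2H([x_1^T]_\delta\mid Lx)=o(T).$$
As $\delta$ is arbitrary, $(x_0,x_0')$ is independent of $(\varepsilon_0,b_0)$. By symmetry it is also independent of $(\varepsilon_0',b_0)$. Thus
$$\tfrac12\mathrm E\|x_0-x_0'\|^2=\mathrm E\big[b_0\|x_0-x_0'\|^2\big]=\mathrm E\big[b_0(x_0-x_0')^\top(\varepsilon_0'-\varepsilon_0)\big]=0 .$$
So $x_0$ is a function of $o$. By Fubini's theorem we can fix a coin sequence with $b_0=0$ for which this identity holds. This proves (b), and (b) implies (c).

Conversely, suppose that $x_0$ is a function of $y$ when the noise is Gaussian with covariance $\tau^2\Pi$. The Gaussian channel bound gives
$$I(x_1^T;y_1^T\mid Lx)\le T\,\mathrm E\|x_0\|^2/(2\tau^2).$$
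For every $m$, stationarity gives
$$H([x_1^T]_\delta\mid y_1^T)\le2mH([x_0]_\delta)+T\,H([x_0]_\delta\mid y_{-m}^m).$$
The last entropy tends to zero as $m\to\infty$, by martingale convergence. Adding the two bounds yields
$$h(x\mid Lx)\le\frac{\mathrm E\|x_0\|^2}{2\tau^2}.$$
Hence (c) implies (a). The final statement follows too, since every Gaussian noise with support $\mathcal M_\varepsilon$ is the sum of one with covariance $\tau^2\Pi$ and an independent remainder. ∎

To describe noise spaces in general position, define the *dynamic rank*
$$q(x)=\min\{k:\ \dim(x\mid Lx)=0\text{ for almost every }k\times n\text{ matrix }L\}.$$
For subspaces, "almost every" refers to the rotation-invariant measure. Clearly $q(x)=0$ if $h(x)<\infty$. Also $q(x)\le d$ if the signal lies in a $d$-dimensional subspace. The following assumption describes a further class of signals.

**Assumption 1 ($r$ shocks).** There are $p\ge0$, countably many $C^\infty$ maps $f_j$ on open subsets of $\mathbb R^{np+r}$, and random variables $j_t$ and $u_t\in\mathbb R^r$ such that
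$$x_t=f_{j_t}(x_{t-1},\dots,x_{t-p},u_t).$$

Nothing is required of the laws or the dependence of the regimes $j_t$ and the shocks $u_t$. Piecewise smooth threshold models and Markov-switching models are included.

**Theorem 3.** *Let $x$ be any stationary signal.*

*(i) If $q(x)+d_\varepsilon<n$, then the conditions of Theorem 2 hold for almost every noise space of dimension $d_\varepsilon$. In particular, they hold for almost every hyperplane if $h(x)<\infty$.*

*(ii) If $q(x)+d_\varepsilon>n$, then for a set of noise spaces of positive measure, no Gaussian noise with that support can be removed exactly.*

*(iii) Under Assumption 1, $q(x)\le r$.*

*Proof.* (i) The case $d_\varepsilon=0$ is trivial, so let $d_\varepsilon\ge1$. Fix a matrix $L_1$ with $q(x)$ rows and $\dim(x\mid L_1x)=0$. Apply Lemma 1 conditionally on $L_1x$, with
$$\lambda_1=\dots=\lambda_{n-1}=\tau^2,\qquad\lambda_n=0,\qquad\kappa=2,\qquad s_0=\delta^2 .$$
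Keep only the term $i=n$ in (2.3), and use (2.1) and (2.2). For every $l<n$,
$$\frac{m_l}{8\tau^2}\log\frac{4\tau^2}{\delta^2}\le h_\delta(x\mid L_1x)+\frac n2 .$$
Divide by $\log(1/\delta)$ and take the lower limit as $\delta\to0$. This gives $m_l=0$, and trivially $m_n=0$.

Hence, for almost every unit vector $\ell$ and every integer $\tau$, the signal is a function of $L_1x$ and of the series observed with noise covariance $\tau^2(I_n-\ell\ell^\top)$.

Let $L$ consist of $L_1$ and the extra row $\ell^\top$, and let $\Pi$ project onto $\ker L$. The data just described can be generated from a series with noise covariance $\tau^2\Pi$, by reading off $L_1x$ and adding independent noise. So condition (c) of Theorem 2 holds for $\ker L$, first for integer $\tau$ and hence for all $\tau$.

Thus $h(x\mid Lx)=0$ for almost every $L$ with $q(x)+1$ rows. Adding further rows preserves this.

(ii) Here $n-d_\varepsilon<q(x)$. So $\dim(x\mid Lx)>0$ for a positive-measure set of matrices with $n-d_\varepsilon$ rows. For these matrices $h(x\mid Lx)=\infty$, and Theorem 2 applies.

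(iii) See Appendix B. ∎

Section 3 shows that the strict inequality in (i) is needed.

### 2.3 Estimation

We observe $y_1,\dots,y_T$ and know nothing about the dynamics. We distinguish two states of knowledge about the noise.

- **Setting A.** The noise is Gaussian with known, possibly singular, covariance.
- **Setting B.** The noise distribution is unknown, and we know a matrix $L$ with $L\varepsilon_t=0$. The choice $L=0$ is allowed and means that nothing is known.

Let $v_t=y_t$ in setting A and $v_t=Ly_t$ in setting B. Enumerate as $\phi_{1,t},\phi_{2,t},\dots$ the sines and cosines of
$$\omega_0^\top v_t+\sum_{s\ne0}\omega_s^\top y_{t+s},$$
where the $\omega_s$ are rational vectors and only finitely many are nonzero. By repeating the constant function if necessary, arrange that $\phi_{j,t}$ uses only lags $|s|\le j$ and has $\|\omega_0\|\le j$.

Let $K=\lfloor T^{1/8}\rfloor$. Over $g_t=\sum_{j\le K}\alpha_j\phi_{j,t}$ with $\alpha_j\in\mathbb R^n$ and $\|\alpha_j\|\le K$, minimize
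$$\sum_{K<t\le T-K}\Big\{\|y_t-g_t\|^2+2\operatorname{Tr}\Big[\Sigma_\varepsilon\frac{\partial g_t}{\partial y_t}\Big]\Big\}. \tag{2.8}$$
This is a convex problem. In setting B the trace term vanishes, because $L\Sigma_\varepsilon=0$, so (2.8) is constrained least squares.

Let $\hat x_t$ be the fitted value, and set $\hat x_t=0$ at the $2K$ boundary times.

### 2.4 Asymptotic theory

Write $\mathrm{MSE}_T=T^{-1}\sum_{t=1}^T\mathrm E\|\hat x_t-x_t\|^2$. The next two results require neither mixing nor ergodicity of the signal. They are proved in Appendix C.

**Theorem 4.** *For every stationary signal,*
$$\limsup_{T\to\infty}\mathrm{MSE}_T\le\mathrm E\big\|x_0-\mathrm E[x_0\mid y_{\ne0},v_0]\big\|^2 .$$
*In setting A the right side is the optimal error. In setting B with $\ker L=\mathcal M_\varepsilon$, it is zero whenever the conditions of Theorem 2 hold.*

**Theorem 5.** *Suppose that $h(x)<\infty$ and $d_\varepsilon<n$, or that Assumption 1 holds and $2r+d_\varepsilon<n$. For almost every noise space of dimension $d_\varepsilon$, and every noise with values in it,*
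$$\mathrm E[x_0\mid y_{\ne0}]=\mathrm E[x_0\mid x_{\ne0}].$$
*If in addition $x_0$ is a function of $x_{\ne0}$, the estimator with $L=0$ satisfies $\mathrm{MSE}_T\to0$.*

The additional condition holds for every deterministic signal $x_t=f(x_{t-1})$. It also holds for $x_t=f(x_{t-1})+Bu_t$ if $u\mapsto B_\perp^\top f(z+Bu)$ is injective for every $z$. Here the columns of $B_\perp$ span the orthogonal complement of the range of $B$. Some condition is unavoidable when nothing is known about the noise, since an i.i.d. part of the signal could equally be noise.

These are consistency results. We do not obtain a rate for the approximation error of the features, and we make no claim about small samples.

## 3 Examples

**Decaying noise spectra.** Fix $h>0$ and let $n\to\infty$. The following spectra all have total variance of order one.

| Noise eigenvalues | $R^*(h)$ |
|---|---|
| $\lambda_i=1/n$ | $\asymp h/n$ |
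| $\lambda_i=i^{-\alpha}$, $\alpha>1$ | $\asymp h/(n\log n)$ |
| $\lambda_i=\beta^i$, $0<\beta<1$ | $\asymp h/n^2$ |

The upper bounds follow from (2.7). The lower bounds follow from $\Psi(h)\ge hM(\lambda_1)/G(\lambda_1)$, which holds once $G(\lambda_1)\ge h$. For a signal that spans $\mathbb R^n$, linear projection leaves an error of order one in each case.

**A chaotic signal.** Let $x_{t+1}=2x_t\bmod1$ coordinatewise, with $x_t$ uniform on $[0,1)^n$ and $n\ge2$. This signal spans $\mathbb R^n$, and $h(x)=n\log2$.

Here Theorem 3(i) can be checked by hand. The vector $2x_t-x_{t+1}\in\{0,1\}^n$ lists one binary digit of each coordinate. A single noise-free series $\ell^\top x$ reveals these digits whenever the entries of $\ell$ have distinct subset sums. The future digits then determine $x_t$.

No finite window of $\ell^\top x$ determines $x_t$, so there is no delay embedding. Exceptional directions also exist: $\ell=e_1$ leaves conditional entropy $(n-1)\log2$.

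**The boundary case.** Let $x_t$ be i.i.d. and uniform on the unit sphere of $\mathbb R^{r+1}\subset\mathbb R^n$. Assumption 1 holds with $r$ shocks.

If $r+d_\varepsilon\ge n$, every noise space contains a unit vector $v\in\mathbb R^{r+1}$. Reflection in $v^\perp$ preserves the law of $x_0$ and the value of $Lx_0$. Under Gaussian noise with support $\mathcal M_\varepsilon$, both $x_0$ and its reflection have positive likelihood. Perfect denoising therefore fails for every noise space, so the condition $r+d_\varepsilon<n$ cannot be weakened.

**Hidden states.** Let $s_t=f(s_{t-1},u_t)\in\mathbb R^m$ and $x_t=g(s_t)$ be stationary, with $f,g$ real analytic and $u_t\in\mathbb R^r$. Suppose that $(s_0,u_1,\dots,u_{m+1})$ has a density.

Let $k_t$ be the generic rank of the map from these variables to $x_1^t$, with $k_0=0$. Since $k_{m+1}<(r+1)(m+1)$, some $t\le m+1$ has $k_t-k_{t-1}\le r$. Off a null set, the constant rank theorem expresses $x_t$ locally as a smooth function of $x_1^{t-1}$ and at most $r$ further coordinates. Countably many such neighborhoods suffice.

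So Assumption 1 holds, and $r+d_\varepsilon<n$ suffices for generic perfect denoising, however large the hidden state is.

## Appendix A. The lower bound in Theorem 1

Fix weights and variances with $\sum_jw_j\le1$ and $\sum_jw_jG(a_j)<h'<h$. It suffices to construct ergodic signals with $h(x)\le h$ whose errors are asymptotically at least $\sum_jw_jM(a_j)$. Weights with $\sum_jw_jG(a_j)=h$ are reached by scaling.

Divide a block of length $T$ into segments of lengths $T_j=\lfloor w_jT\rfloor$ and a remainder. Let $\pi$ be the law of a block with independent $\mathcal N(0,a_jI_n)$ entries on segment $j$ and zeros on the remainder.

Draw a codebook $\mathcal C=(z_1,\dots,z_N)$ of $N=\lfloor e^{Th}\rfloor$ independent blocks from $\pi$. Let $X$ be a uniformly chosen codeword, and let $Y$ be its noisy observation for a fixed $O$.

If we do not condition on $\mathcal C$, the pair $(X,Y)$ is Gaussian. Put
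$$\mu(Y)=\mathrm E[X\mid Y],\qquad\Delta=X-\mu(Y),\qquad V=\mathrm E[\Delta\mid Y,\mathcal C].$$
The optimal error given the codebook, averaged over codebooks, is
$$\mathrm E\|\Delta\|^2-\mathrm E\|V\|^2=\sum_jT_jM(a_j)-\mathrm E\|V\|^2. \tag{A.1}$$
We show that $\mathrm E\|V\|^2=o(T)$.

Let $\varrho(z,y)=p(y\mid z)/p(y)$ be the likelihood ratio in the Gaussian model. Let $\mathrm E_0$ denote expectation when $Y$ has its marginal law and is independent of $\mathcal C$. Bayes' formula gives
$$\mathrm E\|V\|=\mathrm E_0\Big\|\frac1N\sum_{i=1}^N\varrho(z_i,Y)\,(z_i-\mu(Y))\Big\| .$$
Given $Y$, the summands are i.i.d. with mean zero.

Split each summand according to whether $\varrho\le e^{Th'}$, and center both parts given $Y$. Use a variance bound for the first part and the triangle inequality for the second:
$$\mathrm E\|V\|\le\Big(\frac{e^{Th'}\,\mathrm E\|\Delta\|^2}{N}\Big)^{1/2}+2\,\mathrm E\big[\|\Delta\|\,1\{\varrho(X,Y)>e^{Th'}\}\big].$$
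The variable $\log\varrho(X,Y)$ has mean $\sum_jT_jG(a_j)$ and variance $O(T)$. Chebyshev's inequality and the Cauchy–Schwarz inequality give $\mathrm E\|V\|=o(T^{1/2})$.

Since $\mathrm E\|V\|^4\le\mathrm E\|\Delta\|^4=O(T^2)$, Hölder's inequality gives
$$\mathrm E\|V\|^2\le(\mathrm E\|V\|)^{2/3}(\mathrm E\|V\|^4)^{1/3}=o(T).$$

By rotational invariance of $\pi$, the quantity (A.1) does not depend on $O$. Some fixed codebook therefore has error at least $T\sum_jw_jM(a_j)-o(T)$ on average over $O$.

Concatenate independent uniform words from this codebook, and shift the sequence by a uniform phase in $\{1,\dots,T\}$. The resulting signal is stationary and ergodic, and $h(x)\le T^{-1}\log N\le h$. Revealing the phase can only reduce the error, and it makes the blocks independent. Hence $R(x)\ge\sum_jw_jM(a_j)-o(1)$. ∎

## Appendix B. Signals driven by shocks

We use the following covering bound for semialgebraic sets (Yomdin and Comte, 2004, Chapter 5). Let $P:\mathbb R^r\to\mathbb R^n$ be a polynomial map of degree at most $D$. For $b\ge\delta$, the part of $P(\mathbb R^r)$ in any ball of radius $b$ can be covered by $C(n,r,D)(b/\delta)^r$ balls of radius $\delta$.

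The averaging step in the next proof is the usual one in projection theorems (Mattila, 1995).

**Lemma 2.** *Let $X=F_J(S,U)\in\mathbb R^n$ be square integrable, where $S\in\mathbb R^m$, $U\in\mathbb R^r$, $J\in\mathbb N$ and $r\le n$. Suppose that each $F_j$ is $C^\infty$ on an open set. If $L$ is an independent uniformly distributed $r\times n$ matrix with orthonormal rows, then*
$$\mathrm E_L\,H([X]_\delta\mid[S]_\delta,LX)=o(\log(1/\delta)).$$

*Proof.* Fix $\eta>0$ and an integer $D\ge1$. Choose an event $\Omega_0$ of probability at least $1-\eta$ on which $J$ is bounded and $(S,U)$ lies in a compact subset of the domain of $F_J$. Constants $C$ below do not depend on $\delta$, which is assumed small.

Let $Z$ record whether $\Omega_0$ occurs. If it does, let $Z$ also record $J$ and the cube of side $\delta^{1/D}$ containing $U$. Then
$$H(Z)\le\frac rD\log(1/\delta)+C .$$

Condition on a value of $(Z,[S]_\delta)$ for which $\Omega_0$ occurs. By Taylor's theorem, $X$ is within $C\delta$ of $P(U)$, for a polynomial $P$ of degree less than $D$ that depends only on this value. So the set $\Gamma$ of possible values of $[X]_\delta$ has diameter at most $C$. By the covering bound, it has at most $C(b/\delta)^r$ points in any ball of radius $b\ge\delta$.

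Given also $LX$, the number of remaining possibilities is at most
$$N_L=\#\{a\in\Gamma:\|L(a-[X]_\delta)\|\le2\sqrt n\,\delta\}.$$
For fixed $v\ne0$ we have $\mathrm P_L(\|Lv\|\le t\|v\|)\le Ct^r$. Sum over the dyadic distances $b$ from $[X]_\delta$, which range between $\delta$ and $C$:
$$\mathrm E_LN_L\le1+C\sum_b(b/\delta)^r(\delta/b)^r\le C\log(1/\delta).$$
By Jensen's inequality, the remaining entropy on $\Omega_0$ averages at most $\log\log(1/\delta)+C$.

The complement of $\Omega_0$ contributes at most $H([X]_1)+\eta n\log(1/\delta)$. After division by $\log(1/\delta)$, the upper limit of the total is at most $r/D+\eta n$. Let $D\to\infty$ and $\eta\to0$. ∎

*Proof of Theorem 3(iii).* We may assume $r\le n$. The chain rule gives
$$h_\delta(x\mid Lx)\le H\big([x_0]_\delta\mid[x_{-p}^{-1}]_\delta,Lx_0\big).$$
By Lemma 2 and Fatou's lemma, $\dim(x\mid Lx)=0$ for almost every $L$ with $r$ orthonormal rows. Only the row space of $L$ matters, so $q(x)\le r$. ∎

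## Appendix C. Asymptotic analysis

*Proof of Theorem 4.* Put
$$\zeta_{j,t}=\phi_{j,t}\,\varepsilon_t-\Sigma_\varepsilon\nabla_{y_t}\phi_{j,t}.$$
Up to terms that do not depend on $g$, the summand in (2.8) equals
$$\|x_t-g_t\|^2-2\sum_{j\le K}\alpha_j^\top\zeta_{j,t}.$$

We have $\mathrm E[\zeta_{j,t}\mid x,\varepsilon_{\ne t}]=0$. In setting A this is Gaussian integration by parts. In setting B it holds because $\phi_{j,t}$ does not depend on $\varepsilon_t$ and the gradient term vanishes.

For $j\le K$, it follows that $\zeta_{j,s}$ and $\zeta_{j,t}$ are uncorrelated when $|s-t|>K$. Also $\mathrm E\|\zeta_{j,t}\|^2=O(K^2)$. Therefore
$$\mathrm E\sup_\alpha\Big|\frac1T\sum_t\sum_{j\le K}\alpha_j^\top\zeta_{j,t}\Big|\le K\sum_{j\le K}\mathrm E\Big\|\frac1T\sum_t\zeta_{j,t}\Big\|=O(K^{7/2}T^{-1/2})=O(T^{-1/16}).$$
Comparing the minimizer with any fixed feasible $g$, and including the boundary times, gives
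$$\mathrm{MSE}_T\le\min_g\mathrm E\|x_0-g_0\|^2+O(T^{-1/16}).$$

Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability measure on a Euclidean space. Indeed, a function orthogonal to all of them defines a signed measure whose continuous Fourier transform vanishes at all rational points.

Together with martingale convergence over growing windows, this shows that the minimum tends to $\mathrm E\|x_0-\mathrm E[x_0\mid y_{\ne0},v_0]\|^2$. ∎

*Proof of Theorem 5.* In the finite-entropy case set $p=r=0$. Fix an integer $P>\max(p,1)$ and delete all times divisible by $P$. Collect the retained observations in the stationary matrix-valued process
$$X_j=(x_{jP+1},\dots,x_{jP+P-1}).$$

We claim that $\dim(X\mid L_1X)=0$ for almost every $L_1$ with $2r$ rows. In the finite-entropy case this follows from $h(X)\le Ph(x)$.

Under Assumption 1, consider a retained time $t$. At most one of its $p$ lags has been deleted. If one has, substitute the autoregressive equation for that lag. All lags in the substituted equation are retained, because $P>p$.

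Thus $x_t$ is a smooth function, within countably many regimes, of at most $2r$ shocks and of the vector $S_t$ of retained values at times $t-2p,\dots,t-1$. The chain rule gives
$$h_\delta(X\mid L_1X)\le\sum_{t=1}^{P-1}H([x_t]_\delta\mid[S_t]_\delta,L_1x_t).$$
Lemma 2 and Fatou's lemma prove the claim.

Now repeat the proof of Theorem 3(i), using the matrix version of Lemma 1. The only change is that $n$ becomes $n(P-1)$ in the last term of (2.1). We obtain $h(X\mid LX)=0$ for almost every $L$ with at least $2r+1$ rows.

Apply Theorem 2 in $\mathbb R^{n\times(P-1)}$, with noise space $\mathcal M_\varepsilon^{P-1}$. It shows that $X$ is a function of $(y_t)_{t\notin P\mathbb Z}$.

Outside one null set of noise spaces, this holds for all such $P$. Every $t\ne0$ is retained for some $P$, so $y_{\ne0}$ determines $x_{\ne0}$, and hence also $\varepsilon_{\ne0}$. By independence,
$$\mathrm E[x_0\mid y_{\ne0}]=\mathrm E[x_0\mid x_{\ne0},\varepsilon_{\ne0}]=\mathrm E[x_0\mid x_{\ne0}].$$
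The last assertion follows from Theorem 4. ∎
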